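# Cliques via Sparse PCA: The Leading Exponent for Disjoint Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to extract $k$ sparse principal components with disjoint supports from a $d\times d$ covariance matrix of rank $r$, to within a factor $1-\epsilon$. The algorithm of Asteris, Papailiopoulos, Kyrillidis and Dimakis solves $(4/\epsilon)^{rk}$ bipartite matching problems. A coarser net halves this exponent. We show that, for fixed $k$ and growing $r$, any further gain in the leading constant would speed up clique detection. An algorithm with running time $\epsilon^{-a}d^{\,b}$ yields one that finds $K$-cliques in $n$-vertex graphs in time $n^{(\theta+o(1))K}$, where $\theta=(2a+b)/(rk-2k^2)$. The optimal exponent of $1/\epsilon$ is therefore $rk/2-O(k^2)$ for combinatorial algorithms, under the combinatorial clique hypothesis. For two components the same holds for all algorithms, under the hyperclique hypothesis. We also solve the problem exactly in time $\tilde O(d^{rk+1})$, and the same reduction shows that this exponent has the right leading term.

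## 1 Introduction

Sparse PCA looks for directions of large variance that involve few variables. When several directions are wanted, it is natural to ask that no variable be used twice. For a positive semidefinite $d\times d$ matrix $A$, this gives the problem

$$
\mathrm{OPT}=\max_{X\in\mathcal X_k}\operatorname{Tr}(X^\top AX).\tag{1}
$$

Here $\mathcal X_k$ is the set of $d\times k$ matrices whose columns have unit length, at most $s$ nonzero entries, and pairwise disjoint supports, with $ks\le d$. Requiring exactly $s$ nonzero entries gives the same supremum.

Asteris et al. [1] approximate (1) within $1-\epsilon$ in time $O((4/\epsilon)^{rk}\,d\,(sk)^2)$ after factoring $A$, where $r$ is the rank. They regard $k$ as a small constant, and they control $r$ by sketching the data. The exponent $rk$ thus decides how large a sketch one can afford. We determine how far it can be lowered.

Fix $r$ and $k$, and let the input be $s$, $\epsilon$ and an integer $d\times r$ matrix $V$ with $A=VV^\top$. An algorithm has *exponent* $\gamma$ if it finds the supports of a $(1-\epsilon)$-approximate solution in time

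$$
\tilde O\big((d+\epsilon^{-1/2})^{\gamma}\big),
$$

where $\tilde O$ hides factors polynomial in the bit length of the numbers involved. A running time of $\epsilon^{-a}d^{\,b}$ gives exponent $2a+b$. An exact algorithm with running time $d^{\,b}$ has exponent $b$.

Our main result is an unconditional reduction. To interpret it we use three standard hypotheses [8, 9]. Each says that there is no $\delta>0$ for which the stated running time can be achieved for all large $K$.

- *Clique:* time $O(n^{(\omega/3-\delta)K})$ for detecting a $K$-clique in an $n$-vertex graph, where $\omega\geq 2$ is the matrix multiplication exponent.
- *Combinatorial clique:* time $O(n^{(1-\delta)K})$ for the same task by a combinatorial algorithm. As usual, this informal term excludes fast matrix multiplication.
- *Hyperclique:* time $O(n^{(1-\delta)K})$ for $K$-cliques in $\kappa$-uniform hypergraphs, for a fixed $\kappa\ge3$.

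**Our Contributions**

1. We reduce clique detection to (1) with a loss of only $O(k^2)$ in the exponent. Under the respective hypotheses, combinatorial algorithms need exponent $rk-2k^2$, and arbitrary algorithms need $\frac\omega3(rk-2k^2)$. For $k=2$, arbitrary algorithms need the full $rk-2k^2$.
2. We give upper bounds with the same leading term. The algorithm of [1] needs only $O(\epsilon^{-(r-1)k/2})$ matchings, so its leading exponent can be halved and, among combinatorial algorithms, lowered no further.
3. We solve (1) exactly by examining $O(d^{rk})$ candidate supports. The best previous count that we know has exponent $k(r^2+r+2)/2-1$ [3].

## 2 Cliques through Sparse PCA

Let $v_1,\dots,v_d$ be the rows of $V$, and let $C$ range over $r\times k$ matrices with unit columns $c_1,\dots,c_k$. As in [1],

$$
\mathrm{OPT}=\max_C F(C),\qquad F(C)=\max_{I_1,\dots,I_k}\ \sum_{j=1}^k\sum_{i\in I_j}\langle v_i,c_j\rangle^2,\tag{2}
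$$

where the $I_j$ are disjoint sets of size $s$. Evaluating $F(C)$ is a bipartite matching problem.

We work with its dual. Give component $j$ a *price* $\pi_j$. Add an option $0$, with $c_0=0$ and $\pi_0=0$, for unused rows. The *surplus* of row $v$ at option $j$ is $\langle v,c_j\rangle^2-\pi_j$. The value of a feasible assignment is $s\sum_j\pi_j$ plus its total surplus. Hence

$$
F(C)\le s\sum_{j=1}^k\pi_j+\sum_{i=1}^d\ \max_{0\le j\le k}\big(\langle v_i,c_j\rangle^2-\pi_j\big),\tag{3}
$$

with equality exactly when some feasible assignment sends every row to an option of largest surplus.

A row for which two options compete contributes a hinge function to (3). About $Q$ such rows can imitate a convex function that carries a wave of frequency $Q$ and relative amplitude $Q^{-2}$. At accuracy $\epsilon\approx Q^{-2}$, each entry of $C$ can therefore store about $\log Q$ bits that the objective is able to read. Our task is to use almost all of these bits, in almost all $rk$ entries, while checking every pair of vertices of a clique.

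**Theorem 1.** *Fix $k\ge2$ and $r>2k$, and let $D=(r-2k)k$. Suppose that (1), on matrices of rank at most $r$, has an algorithm with exponent $\gamma\ge1$. Then for every $\delta>0$ and all sufficiently large $K$, a $K$-clique in an $n$-vertex graph can be detected in time*

$$
O\big(n^{(\gamma/D+\delta)K}\big).
$$

*If $k=2$, the same holds in $\kappa$-uniform hypergraphs for every fixed $\kappa$. The reduction is deterministic, makes a constant number of calls, and does not use fast matrix multiplication.*

**Corollary 1.** *Let $k\ge2$ and $r>2k$. An algorithm for (1) with running time $\tilde O(\epsilon^{-a}d^{\,b})$, where $a,b\geq 0$, satisfies:*

1. *$2a+b\ge rk-2k^2$ if it is combinatorial, under the combinatorial clique hypothesis;*
2. *$2a+b\ge\frac\omega3(rk-2k^2)$, under the clique hypothesis;*
3. *$2a+b\ge 2r-8$ if $k=2$, under the hyperclique hypothesis.*

The corollary follows by taking $\gamma=\max(1,2a+b)$, since $D\ge2$.

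The reduction has three steps, described below and proved in Section A. Throughout, $r,k,\kappa,\delta,K$ are fixed and $n$ is large. Implied constants may depend on the fixed parameters. We track powers of $n$ explicitly.

### 2.1 Constraints via Shifted Digits

A *constraint system* has $K$ variables with values in $\{0,\dots,n-1\}$, divided into $k$ groups of size at most $\lceil K/k\rceil$. It has $O(1)$ constraints. Each constraint lists the allowed values of $\kappa\ge2$ variables that come from at most two groups. Clique detection has this form for every $k$, and hyperclique detection has it for $k=2$.

Let $m=r-2k$ and $B=10\kappa^2n$. We store group $j$ in the first $L$ base-$B$ digits of the column $Z_j$ of a matrix $Z\in\mathbb R^{m\times k}$.

A row of $V$ applies the same linear form to every component. A test built from one row can therefore use only one vector $w$. Accordingly, a *check* is a function

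$$
\chi(Z)=g\big(b_1\langle w,Z_{j_1}\rangle,\dots,b_\kappa\langle w,Z_{j_\kappa}\rangle\big).\tag{4}
$$

Here $j_1,\dots,j_\kappa$ take at most two values, $0<\|w\|\le\kappa$, and $0\le b_i\le B^L$. The function $g:(\mathbb R/\mathbb Z)^\kappa\to[0,1]$ is a trigonometric polynomial of degree $O(n)$.

If $w$ reads a digit from one entry of each column, it also picks up unwanted digits from other entries. We leave a small fraction of the digit positions blank, and choose $w$ so that every unwanted digit falls on a blank.

**Lemma 1.** *From a constraint system one can construct $J=O(1)$ checks with $L\le(1+\delta)K/D+L_0$, where $L_0$ depends only on $\delta$ and $\kappa$, such that:*

*(a) if the system is satisfiable, some $Z$ with entries in $[0,n^{-2}]$ has $\sum_\chi\chi(Z)\ge J-0.1$;*

*(b) otherwise, every real $Z$ has $\sum_\chi\chi(Z)\le J-0.9$.*

### 2.2 Convex Functions via Bipartite Matchings

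Let $e_1,\dots,e_r$ be the standard basis, and let $c_{jj}$ be the $j$th coordinate of $c_j$. Call $C$ *near* if $\|c_j-e_j\|\le n^{-1/10}$ for all $j$. We use prices that depend on $C$:

$$
\lambda_j=2j,\qquad \pi_j=\lambda_jc_{jj}^2\qquad(1\le j\le k).
$$

A *term* consists of options $0\le j'<j\le k$, a vector $v\in\mathbb R^r$ of norm $O(1)$, and a twice continuously differentiable function $\varphi$ on $[\frac12,\frac32]$ with $\varphi''\ge1$. It must be of one of two kinds.

- *Unary:* $j'=0$ and $v=\sqrt{\lambda_j}\,e_j+w$, where $w$ is a unit vector orthogonal to $e_j$.
- *Binary:* $j'\ge1$, and the squares of coordinates $j$ and $j'$ of $v$ are $\lambda_j+1+O(1/n)$ and $\lambda_{j'}+1+O(1/n)$. The others among its first $k$ coordinates are zero.

For a term, put

$$
\mu=\pi_j-\pi_{j'},\qquad R=\frac{\langle v,c_j\rangle^2-\langle v,c_{j'}\rangle^2}{\mu}.
$$

When $C$ is near, $\mu=\Theta(1)$ is positive and $R=1+o(1)$. Let $I=[1-n^{-1/2},1+n^{-1/2}]$. For $H\ge n$, a family $\mathcal T$ of terms is *$H$-light* if

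$$
\sum_{\mathcal T}\max_I\big(|\varphi|+|\varphi'|\big)=O(Hn^{-1/2}).
$$

Its objective is

$$
\Psi(C)=H\sum_{j=1}^kc_{jj}^2+\sum_{\mathcal T}\mu\,\varphi(R).\tag{5}
$$

**Lemma 2.** *For every $H$-light family $\mathcal T$ and every $\Lambda\ge n$, there are a real instance of (2) and a number $\beta_0$ such that $d$ and $\mathrm{OPT}$ are $O(\Lambda H)$, and:*

*(a) $\mathrm{OPT}\le\beta_0+\Lambda\max_{C\text{ near}}\Psi(C)$;*

*(b) $\mathrm{OPT}\ge\beta_0+\Lambda\Psi(C)-O(|\mathcal T|/\Lambda)$ whenever $\|c_j-e_j\|=O(1/n)$ for all $j$.*

### 2.3 Checks via Curved Waves

It remains to express the checks in the form (5). There are two obstacles.

First, a check is a sum of waves in linear functions of $Z$, while $R$ is quadratic. We arrange for all waves of one check to have the same quadratic phase error. That error multiplies the check by a cosine, which cannot increase it. We can then guess the error to constant precision.

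Second, each wave must be made convex by adding a much larger function, whose variation would hide the wave. We choose these functions so that their sum is constant on a large set of orthogonal frames, and no larger off that set. Pinning $C$ to these frames costs $2k$ coordinates per component.

**Lemma 3.** *Given $J=O(1)$ checks, let $Q=n^2B^L$ and $H=n^{2\kappa+2}$. One can construct a number $S_0$ and $O(1)$ families of $O(n^\kappa)$ terms, all $H$-light, such that:*

*(a) for every family and every near $C$,*
$$
\Psi(C)\le S_0+Q^{-2}\Big(\sup_Z\sum_\chi\chi(Z)+O(1/n)\Big);
$$

*(b) for every $Z$ with entries in $[0,n^{-2}]$, there are a family and a matrix $C$ with $\|c_j-e_j\|=O(1/n)$ for all $j$ and*
$$
\Psi(C)\ge S_0+Q^{-2}\Big(\sum_\chi\chi(Z)-0.1\Big).
$$

Together the lemmas give instances with $d$ and $\epsilon^{-1/2}$ both at most $n^{(1+\delta)K/D+O(1)}$, where the $O(1)$ does not depend on $K$. This yields Theorem 1; see Section A.4.

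## 3 Sparse PCA on Coarser Nets and Arrangements

The leading term of Corollary 1 is attained at both ends of the trade-off between $\epsilon$ and $d$. At one end, the objective loses only the square of the distance from an optimal $C$, so a net of radius $\sqrt\epsilon$ suffices. At the other, (3) shows that an optimal assignment is determined by the signs of $O(d)$ polynomials in $C$ and the prices.

**Theorem 2.** *Fix $r$ and $k$.*

*(a) The algorithm of [1], run on a net of radius $\sqrt\epsilon$, returns a $(1-\epsilon)$-approximation after $O(\epsilon^{-(r-1)k/2})$ matchings, in time $\tilde O(\epsilon^{-(r-1)k/2}d^3)$.*

*(b) Optimal supports for (1) can be found among $O(d^{rk})$ candidates, in time $\tilde O(d^{rk+1})$.*

Neither algorithm uses fast matrix multiplication. Under the combinatorial clique hypothesis, the best exponent of $1/\epsilon$ for a combinatorial algorithm with cubic dependence on $d$ thus lies between

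$$
\frac{rk-2k^2-3}{2}\qquad\text{and}\qquad\frac{rk-k}{2}.
$$

The best exponent of $d$ for an exact combinatorial algorithm lies between $rk-2k^2$ and $rk+1$.

## 4 Related Work

Single-component sparse PCA is NP-hard to approximate within some constant when the rank is unrestricted [4]. For disjoint supports at fixed $r$ and $k$, Del Pia [2] gave the first exact polynomial algorithm, with $O(d^{k^2(r^2+r)/2})$ candidate supports. Han, Li and Li [3] lowered the exponent to $k(r^2+r+2)/2-1$. Overlapping supports are treated in [14]. We know of no earlier lower bound for (1) in terms of the product $rk$.

The closest lower bounds concern other objectives. Norm maximization over zonotopes is W[1]-hard in the dimension [5, 6]. Cao et al., as described in [5], also give a net algorithm with exponent $(r-1)/2$ in dimension $r$, and a conditional lower bound against exponent $o(r)$. Bai, Fomin and Xu [7] reduce clique detection to exact $k$-means, and show that a sublinear exponent in the product of $k$ and the dimension would transfer to cliques. These results identify the order of the exponent but not its leading constant. The paper [7] also reports an announced refutation of the Exponential Time Hypothesis. Like its authors, we state our result as a reduction. We assume neither that hypothesis nor its strong form.

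Several ingredients come from earlier work. Building an objective with many tied maximizers, and then perturbing it to encode a graph, is the plan of [5]. Passing from Fourier expansions to sums of hinges goes back to Barron [12] and Breiman [13]. Chen [15] used the Chinese remainder theorem to pack a hard instance into few coordinates. The $\sqrt\epsilon$ radius in Theorem 2(a) is a standard observation. Theorem 2(b) combines the enumeration of Inaba, Katoh and Imai [11] with matching duality; optimality conditions for the matching are also the basis of [2]. To our knowledge, the blank-digit encoding and the treatment of the curved waves are new.

## 5 Conclusions

For a fixed number of components, the exponent $rk$ in the bipartite matching algorithm can be replaced by $rk/2$. Improving that leading constant would give a clique algorithm that beats exhaustive search by a constant factor in the exponent.

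Three gaps remain. Our bounds differ by $O(k^2)$, and the lower bound says nothing when $r\le2k$. For $k\ge3$, our bound for algorithms that use fast matrix multiplication is weaker by a factor $\omega/3$, and we do not know whether such algorithms can beat the net. Finally, $\epsilon$ is polynomially small in $d$ in our instances, so the case of constant $\epsilon$ is not addressed.

## References

[1] M. Asteris, D. Papailiopoulos, A. Kyrillidis, A. G. Dimakis. Sparse PCA via bipartite matchings. arXiv:1508.00625.

[2] A. Del Pia. Sparse PCA on fixed-rank matrices. arXiv:2201.02487.

[3] S. Han, L. Li, Y. Li. A geometric perspective on polynomially solvable convex maximization. arXiv:2604.27427.

[4] S. O. Chan, D. Papailiopoulos, A. Rubinstein. On the worst-case approximability of sparse PCA. arXiv:1507.05950.

[5] A. Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865.

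[6] P. Dewasurendra, S. Jayawardhana. Convex networks remain hard to certify: dimension-accuracy barriers for Lipschitz constants. arXiv:2608.16150.

[7] T. Bai, F. Fomin, X. Xu. Exact Euclidean $k$-means: faster in the plane, hard beyond it. arXiv:2612.26377.

[8] A. Abboud, A. Backurs, V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. FOCS 2015.

[9] A. Lincoln, V. Vassilevska Williams, R. Williams. Tight hardness for shortest cycles and paths in sparse graphs. SODA 2018.

[10] S. Basu, R. Pollack, M.-F. Roy. On computing a set of points meeting every cell defined by a family of polynomials on a variety. J. Complexity 13, 1997.

[11] M. Inaba, N. Katoh, H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. SoCG 1994.

[12] A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.

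[13] L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. IEEE Trans. Inform. Theory 39, 1993.

[14] A. Del Pia, D. Zhou. Sparse PCA with overlapping supports: NP-hardness and an FPTAS. arXiv:2611.15810.

[15] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325.

## Supplemental Material

## A Proofs

### A.1 Guarantees of the Encoding – Proof of Lemma 1

**Positions.** Choose distinct primes $q_1,\dots,q_\kappa$ with $\sum_i1/q_i\le\delta/(1+\delta)$, and let $P$ be their product. A position $u\in\{0,\dots,L\}$ is *blank* if some $q_i$ divides it. It is *usable* if it is not blank and $P\le u\le L-P$. At least $L/(1+\delta)-2P-\kappa$ positions are usable. Take

$$
L=\big\lceil(1+\delta)(K/D+1+2P+\kappa)\big\rceil .
$$

Then each variable of group $j$ can be given its own address $(t,j,u)$, with $1\le t\le m$ and $u$ usable. The *phase* of $Z$ at $(t,j,u)$ is $B^uZ_{tj}\bmod1$.

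**Checks.** There is one check for each constraint and one for each blank address. Let $J$ be their number.

Consider a constraint on the variables at addresses $(t_i,j_i,u_i)$, for $1\le i\le\kappa$. By the Chinese remainder theorem, choose $\theta_i\in\{0,\dots,P-1\}$ with

$$
\theta_i\equiv-u_i\pmod{q_i},\qquad \theta_i\equiv0\pmod{q_l}\quad(l\ne i).
$$

Set $w=\sum_lB^{-\theta_l}e_{t_l}$ and $b_i=B^{u_i+\theta_i}\le B^L$. Then

$$
b_i\langle w,Z_{j_i}\rangle=B^{u_i}Z_{t_ij_i}+\sum_{l\ne i}B^{u_i+\theta_i-\theta_l}Z_{t_lj_i}.\tag{6}
$$

For $l\ne i$, the exponent $u_i+\theta_i-\theta_l$ lies in $[0,L]$ and is divisible by $q_i$. So the $i$th argument of the check is the phase of the $i$th variable plus $\kappa-1$ phases at blank addresses. Let $\mathcal S\subset(\mathbb R/\mathbb Z)^\kappa$ be the set of allowed tuples, divided by $n$.

For a blank address $(t,j,u)$, take $w=e_t$, all $j_i=j$, all $b_i=B^u$, and $\mathcal S=\{0\}$.

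In both cases, let $g$ be the indicator of the $\ell_\infty$-neighborhood of $\mathcal S$ of radius $3\kappa/B$, convolved with a product of Fejér kernels. The Fejér kernel of order $\nu$ is a probability density with mass $O(1/(\nu\varrho))$ outside $[-\varrho,\varrho]$. Order $O(n)$ therefore leaves mass at most $1/(10J)$ outside the cube of radius $\kappa/B$. Hence $0\le g\le1$, and

- $g\ge1-1/(10J)$ at distance at most $2\kappa/B$ from $\mathcal S$;
- $g\le1/(10J)$ at distance at least $4\kappa/B$ from $\mathcal S$.

The neighborhood is a disjoint union of at most $n^\kappa$ cubes, so the Fourier coefficients of $g$ can be computed in time $\tilde O(n^{2\kappa})$.

**Part (a).** Let $a_{tju}$ be the value that a satisfying assignment gives to the variable at $(t,j,u)$, and zero if there is no variable there. Put

$$
Z_{tj}=\sum_u\frac{a_{tju}}{n}B^{-u}\le2B^{-P}\le n^{-2}.
$$

Since $n$ divides $B$, the phase at $(t,j,u)$ is within $1/(B-1)\le2/B$ of $a_{tju}/n$. By (6), the argument of every check is within $2\kappa/B$ of its set $\mathcal S$. Every check is thus at least $1-1/(10J)$.

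**Part (b).** Suppose that all checks exceed $1/(10J)$ at some $Z$. Then every blank phase is within $4\kappa/B$ of zero, and the argument of every constraint check is within $4\kappa/B$ of an allowed tuple. By (6), the phases of the constraint's variables are within $4\kappa^2/B<1/(2n)$ of that tuple. Rounding every phase to the nearest multiple of $1/n$ then satisfies all constraints.

So if the system is unsatisfiable, some check is at most $1/(10J)$, and the sum is at most $J-0.9$. ∎

### A.2 Guarantees of the Instance – Proof of Lemma 2

**Hinges.** Fix a term. Let $\ell$ be the tangent line to $\varphi$ at the left end of $I$, and let $\nu$ be the measure on $I$ with density $\Lambda\varphi''$. By Taylor's formula and convexity,

$$
\int(R-t)_+\,d\nu(t)\le\Lambda\big(\varphi(R)-\ell(R)\big)\qquad(\tfrac12\le R\le\tfrac32),
$$

with equality for $R\in I$.

Cut $I$, from left to right, into pieces on which $\int t\,d\nu=1$, and a final piece on which the integral is smaller. Every piece has mass at most $2$ and length at most $2/\Lambda$. Discard the final piece. We also allow the piece before it to be discarded, so that the construction needs no exact comparison of real numbers.

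Let $\tau_i$ be the barycenter of the $i$th retained piece. Since the first moment of the piece is $1$, its mass is exactly $1/\tau_i$. By Jensen's inequality, $(R-\tau_i)_+/\tau_i$ is at most the integral of $(R-t)_+$ over the piece. The two are equal unless $R$ lies inside the piece, where they differ by at most $4/\Lambda$. For $R\in I$, the discarded pieces contribute $O(1/\Lambda)$. Therefore

$$
\sum_i\frac{(R-\tau_i)_+}{\tau_i}+\Lambda\ell(R)=\Lambda\varphi(R)-\mathrm{err}(R),\tag{7}
$$

where $\mathrm{err}\ge0$ on $[\frac12,\frac32]$ and $\mathrm{err}=O(1/\Lambda)$ on $I$. The number of retained pieces is at most $4\Lambda\max_I|\varphi'|$.

**Rows.** The instance has three kinds of rows.

*Hinge rows.* For each term and each of its retained pieces, include the row $v/\sqrt{\tau_i}$. Let $s$ be the number of hinge rows plus $2r$. By lightness, $s=O(\Lambda Hn^{-1/2})$.

*Fillers.* For each $j$, include $s$ copies of $\sqrt{\lambda_j}\,e_j$.

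*Anchors.* For each term, both $\mu$ and $\mu R$ are differences of a quadratic form in $c_j$ and a quadratic form in $c_{j'}$. So there are symmetric matrices $E_1,\dots,E_k$ with

$$
\sum_jc_j^\top E_jc_j=(s-2r)\sum_j\pi_j+\sum_{\mathcal T}\Big[\sum_i\Big(\frac{\langle v,c_{j'}\rangle^2}{\tau_i}-\pi_{j'}\Big)-\Lambda\mu\,\ell(R)\Big].\tag{8}
$$

Their norms are $O(\Lambda Hn^{-1/2})$. Choose $\beta=\Theta(\Lambda Hn^{-1/2})$ with $\beta\ge2\max_j\|E_j\|$, and factor $\beta\,\mathrm{Id}-E_j=\sum_{l=1}^ru_{jl}u_{jl}^\top$. The *anchors of group $j$* are the $2r$ rows

$$
\sqrt{\Lambda H/(2r)}\;e_j\pm u_{jl}/\sqrt2\qquad(1\le l\le r).
$$

Their outer products sum to $\Lambda He_je_j^\top+\beta\,\mathrm{Id}-E_j$.

The number of rows and their total squared norm are both $O(\Lambda H)$. This gives the bounds on $d$ and $\mathrm{OPT}$.

**An optimal $C$ is near.** The hinge rows and fillers have total squared norm $O(\Lambda Hn^{-1/2})$. Suppose that component $l$ receives a fraction $f_{lj}$ of the anchors of group $j$. The value of the assignment is then

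$$
\Lambda H\sum_{l}\sum_jf_{lj}\langle e_j,c_l\rangle^2+O(\Lambda Hn^{-1/4}).
$$

Each inner sum is at most $\max_jf_{lj}\le1$. Taking $c_j=e_j$ and giving group $j$ to component $j$ makes all inner sums equal to $1$. So at an optimum each inner sum is $1-O(n^{-1/4})$.

The $f_{lj}$ are multiples of $1/(2r)$, so every component receives a whole group. There are $k$ groups, so it receives no other anchors. After permuting the columns and changing their signs, we have $\|c_j-e_j\|=O(n^{-1/8})$ for all $j$.

**The value at a near $C$.** The options of largest surplus are as follows.

- An anchor of group $j$ prefers $j$.
- A filler for $j$ has surplus exactly zero at $j$ and at $0$, and negative surplus elsewhere.
- A binary hinge row has surplus $1+o(1)$ at $j$ and $j'$, and at most zero elsewhere.
- A unary hinge row has surplus at most $1-2+o(1)<0$ at every option other than $j$ and $0$.

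Send each anchor and hinge row to a best option. No component receives more than $s$ rows. Complete each component with its own fillers, and leave the other fillers unused. Every row now has a best option, so (3) holds with equality.

The largest surplus of the hinge row $v/\sqrt{\tau_i}$ is

$$
\frac{\langle v,c_{j'}\rangle^2}{\tau_i}-\pi_{j'}+\mu\,\frac{(R-\tau_i)_+}{\tau_i}.
$$

The anchors of group $j$ have total surplus $\Lambda Hc_{jj}^2+\beta-c_j^\top E_jc_j-2r\pi_j$. Substituting these in (3), and using (8) and then (7), gives

$$
F(C)=k\beta+\Lambda\Psi(C)-\sum_{\mathcal T}\mu\cdot\mathrm{err}(R).
$$

Take $\beta_0=k\beta$. Part (a) follows because some optimal $C$ is near and $\mathrm{err}\ge0$. If $\|c_j-e_j\|=O(1/n)$ for all $j$, then every $R$ is $1+O(1/n)$ and lies in $I$. This gives part (b). ∎

### A.3 Guarantees of the Waves – Proof of Lemma 3

**Coordinates.** Split $\mathbb R^r$ into blocks of dimensions $k$, $m$ and $k$. The vector $w$ of a check is placed in the middle block. For a near $C$, write

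$$
c_j=c_{jj}(e_j+y_j+z_j),
$$

where $y_j\perp e_j$ lies in the first block and $z_j$ lies in the other two. Let $Z_j$ be the middle block of $z_j$. Define the deviations

$$
p_j=\big(y_j,\ \|z_j\|^2-n^{-2}\big),\qquad p=(p_1,\dots,p_k),
$$

and put $\rho^2=1/(1+n^{-2})$.

Since $c_{jj}^{-2}=1+\|y_j\|^2+\|z_j\|^2$, the top $k\times k$ block $T$ of $C$ is a function of $p$ alone. Its first two derivatives are $O(1)$ near $p=0$, where $T=\rho\,\mathrm{Id}$. In particular, $c_{jj}^2=\rho^2+O(\|p_j\|)$.

**Step 1: the waves of one check.** Fix a check $\chi$, and choose $j>j'\ge1$ so that $\{j,j'\}$ contains all the columns it uses. Write $x=\langle w,Z_j\rangle$, $x'=\langle w,Z_{j'}\rangle$ and $\mathrm e(t)=\exp(2\pi it)$. Expanding $g$ in (4) gives

$$
\chi(Z)=\sum_h\hat g_h\,\mathrm e(\xi_hx+\xi'_hx').
$$

There are $O(n^\kappa)$ summands, with $|\hat g_h|\le1$ and $|\xi_h|,|\xi'_h|=O(nB^L)=O(Q/n)$. For each $h$, put

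$$
\alpha=\sqrt{\lambda_j+1}+\frac{\xi_h}{2Q},\qquad
\alpha'=\sqrt{\lambda_{j'}+1}-\frac{\xi'_h}{2Q},\qquad
v_h=\alpha e_j+\alpha'e_{j'}+w.
$$

The ratio $R$ of $v_h$ equals $R_h^0+O(\|p\|)$, where

$$
R_h^0=\frac{(\alpha+x)^2-(\alpha'+x')^2}{\lambda_j-\lambda_{j'}}.
$$

Expanding the squares gives

$$
Q(\lambda_j-\lambda_{j'})R_h^0=Q(\alpha^2-\alpha'^2)+\xi_hx+\xi_h'x'+\Phi,
$$

with

$$
\Phi=Q\big(2\sqrt{\lambda_j+1}\,x+x^2-2\sqrt{\lambda_{j'}+1}\,x'-x'^2\big).
$$

The phase $\Phi$ does not depend on $h$. Given a guess $\hat\Phi$ for it, define

$$
\psi_h(R)=\operatorname{Re}\Big[\hat g_h\,\mathrm e\big(Q(\lambda_j-\lambda_{j'})R-Q(\alpha^2-\alpha'^2)-\hat\Phi\big)\Big].
$$

Since $\chi$ is real and nonnegative,

$$
\sum_h\psi_h(R_h^0)=\chi(Z)\cos2\pi(\Phi-\hat\Phi)\le\chi(Z).\tag{9}
$$

Let $\hat\Phi$ range over a fixed finite grid in $[0,1]$, fine enough that for every $\Phi$ some guess makes the cosine at least $1-1/(10J)$. We build one family of terms for each choice of guesses for the $J$ checks. There are $O(1)$ choices.

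**Step 2: making the waves convex.** Let $f_1=w/\|w\|,f_2,\dots,f_{r-k}$ be an orthonormal basis of the last two blocks. For each $h$, consider the random vector

$$
v=\alpha e_j+\sigma_0\alpha'e_{j'}+\|w\|\sum_{l=1}^{r-k}\sigma_lf_l.
$$

The $\sigma_l$ are independent, and $\sigma_0$ is a uniform sign. For $l\ge1$, $\sigma_l$ is $0$ with probability $2/3$ and $\pm1$ with probability $1/6$ each. Its first four moments are those of a centered Gaussian of variance $1/3$.

The vector $v$ takes $O(1)$ values, each with probability $\Omega(1)$, and $v_h$ is one of them. For each value $v$, include the binary term with

$$
\varphi(R)=n\Pr[v]\,R^2+\mathbf 1[v=v_h]\,\frac{\psi_h(R)}{Q^2\rho^2(\lambda_j-\lambda_{j'})}.\tag{10}
$$

As $\psi_h''=O(Q^2)$, we have $\varphi''\ge1$ for large $n$. There are $O(n^\kappa)$ such terms over all checks, and each has $|\varphi|+|\varphi'|=O(n)$.

We have $\mu=\rho^2(\lambda_j-\lambda_{j'})+O(\|p\|)$, $|\psi_h|\le1$ and $\psi_h'=O(Q)$. By (9), the second summands of (10) contribute to $\Psi$ a total of

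$$
Q^{-2}\sum_\chi\chi(Z)\cos2\pi(\Phi-\hat\Phi)+O\big(n^\kappa\|p\|/Q\big).\tag{11}
$$

For each $h$, the first summands contribute

$$
\frac n\mu\,\mathbb E\big(\langle v,c_j\rangle^2-\langle v,c_{j'}\rangle^2\big)^2.
$$

Write $\langle v,c_j\rangle=a+G$ and $\langle v,c_{j'}\rangle=a'+G'$, where $a$ and $a'$ come from the first block. The pair $(G,G')$ is independent of $(a,a')$ and has centered Gaussian moments up to order four. The columns of $C$ have unit length, so the variances of $G$ and $G'$ are polynomials in $T$. Their covariance is

$$
\Gamma=\tfrac13\|w\|^2c_{jj}c_{j'j'}\langle z_j,z_{j'}\rangle.
$$

Conditionally on $a$ and $a'$,

$$
\mathbb E\,(a+G)^2(a'+G')^2=(a^2+\mathbb EG^2)(a'^2+\mathbb EG'^2)+4aa'\Gamma+2\Gamma^2.
$$

The fourth moments of $a+G$ and $a'+G'$ are polynomials in $T$. Completing the square in $\Gamma$ therefore gives

$$
\mathbb E\big(\langle v,c_j\rangle^2-\langle v,c_{j'}\rangle^2\big)^2=P_h(T)-4\big(\Gamma+\mathbb E[aa']\big)^2,
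$$

where $P_h$ is a polynomial of degree at most four with coefficients $O(1)$. At $p=0$ we have $aa'=\sigma_0\rho^2\alpha\alpha'$, so $\mathbb E[aa']=0$.

Let $S(p)$ be the sum of $nP_h(T)/\mu$ over all checks and all $h$. The first summands of (10) contribute at most $S(p)$ in total. They contribute exactly $S(0)$ if $p=0$ and the $z_j$ are pairwise orthogonal. The first two derivatives of $S$ near zero are $O(n^{\kappa+1})$. Writing $\nabla_j$ for its gradient in $p_j$ at zero,

$$
S(p)\le S(0)+\sum_j\langle\nabla_j,p_j\rangle+O\big(n^{\kappa+1}\|p\|^2\big).\tag{12}
$$

**Step 3: forcing $p$ towards zero.** Let $M=n^{2\kappa+1}=H/n$ and

$$
U_j=-\rho^{-2}\langle\nabla_j,p_j\rangle-M\|p_j\|^2.
$$

This is a polynomial of degree four in $\zeta=y_j+z_j\in e_j^\perp$, with coefficients $O(M)$.

Powers of linear forms span all polynomials. Hence there is a fixed finite multiset $\Omega$ of unit vectors in $e_j^\perp$ such that the functions $\langle w,\zeta\rangle^i$, for $w\in\Omega$ and $0\le i\le4$, span the polynomials of degree at most four. By enlarging $\Omega$, we may assume that it is a union of orthonormal bases of $e_j^\perp$, say $t$ of them. Then

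$$
H\|\zeta\|^2+U_j=\sum_{w\in\Omega}W_w(\langle w,\zeta\rangle),
$$

where $W_w(x)$ is $(H/t)x^2$ plus a polynomial of degree at most four with coefficients $O(M)$.

For each $w\in\Omega$, include the unary term with $v=\sqrt{\lambda_j}\,e_j+w$ and

$$
\varphi(R)=\lambda_j^{-1}W_w\big(\sqrt{\lambda_j}\,(\sqrt R-1)\big).
$$

This function is $(H/t)(\sqrt R-1)^2$ plus a function that is $O(M)$ together with its first two derivatives. The second derivative of $(\sqrt R-1)^2$ is $R^{-3/2}/2$, which is at least $1/4$ on $[\frac12,\frac32]$. Thus $\varphi''\ge1$. Also $|\varphi|+|\varphi'|=O(Hn^{-1/2})$ on $I$. With the bounds of Step 2, this shows that the whole family is $H$-light.

For this term, $\mu=\lambda_jc_{jj}^2$ and $\sqrt R=1+\langle w,\zeta\rangle/\sqrt{\lambda_j}$. The unary terms of component $j$, together with the summand $Hc_{jj}^2$ of (5), therefore contribute

$$
c_{jj}^2\big(H+H\|\zeta\|^2+U_j\big)=H+c_{jj}^2U_j\le H-\langle\nabla_j,p_j\rangle-\tfrac34M\|p_j\|^2.\tag{13}
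$$

The inequality uses $c_{jj}^2=\rho^2+O(\|p_j\|)=1-o(1)$ and $\|\nabla_j\|=O(n^{\kappa+1})=o(M)$.

**Part (a).** Let $S_0=kH+S(0)$. Adding (11), (12) and (13) cancels the linear terms and leaves

$$
\Psi(C)\le S_0+Q^{-2}\sum_\chi\chi(Z)+O\big(n^\kappa\|p\|/Q\big)-\tfrac12M\|p\|^2.
$$

Whatever the value of $\|p\|$, the last two summands total at most $O(n^{2\kappa}/(MQ^2))=O(Q^{-2}/n)$.

**Part (b).** Given $Z$, let the $z_j$ be the columns of

$$
\begin{pmatrix}Z\\ (n^{-2}\mathrm{Id}-Z^\top Z)^{1/2}\end{pmatrix}.
$$

The square root exists because $Z^\top Z=O(n^{-4})$. These columns are orthogonal and have length $1/n$. Put $c_j=\rho(e_j+z_j)$. Then $p=0$, so $U_j=0$, the error term in (11) vanishes, and the first summands of (10) contribute exactly $S(0)$. Hence

$$
\Psi(C)=S_0+Q^{-2}\sum_\chi\chi(Z)\cos2\pi(\Phi-\hat\Phi).
$$

In the family with the best guesses, each of the $J$ cosines is at least $1-1/(10J)$. ∎

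### A.4 Guarantees of the Reduction – Proof of Theorem 1

Write the clique problem as a constraint system. There are $K$ variables that range over the vertices, and every $\kappa$ of them must form an edge. For graphs $\kappa=2$, and for hypergraphs $k=2$. In either case, each constraint meets at most two groups.

Apply Lemma 1, then Lemma 3, and then Lemma 2 to each family with $\Lambda=n^\kappa Q$. The error in Lemma 2(b) is $O(1/Q)=o(\Lambda Q^{-2})$. If there is a clique, one of the resulting instances has

$$
\mathrm{OPT}\ge\beta_0+\Lambda S_0+\Lambda Q^{-2}(J-0.3).
$$

If there is none, every instance has

$$
\mathrm{OPT}\le\beta_0+\Lambda S_0+\Lambda Q^{-2}(J-0.8).
$$

Take $\epsilon=1/(nHQ^2)$. Since $\mathrm{OPT}=O(\Lambda H)$, we have $\epsilon\cdot\mathrm{OPT}=o(\Lambda Q^{-2})$, so $(1-\epsilon)$-approximations separate the two cases. Both $d$ and $\epsilon^{-1/2}$ are $O(N)$, where

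$$
N=\Lambda H=O(n^{L+3\kappa+4}).
$$

We now pass to integer instances. Every $\varphi$ is an explicit elementary function, and $t\varphi''(t)$ has the antiderivative $t\varphi'(t)-\varphi(t)$. The pieces in Section A.2 can therefore be found by bisection, and their masses can be evaluated from $\varphi'$. The matrices $\beta\,\mathrm{Id}-E_j$ have bounded condition number. So all rows, and the two thresholds above, can be computed to within $N^{-3}$ in total time $\tilde O(N)$.

There are $O(N)$ rows, each of norm $O(\sqrt N)$. Rounding thus changes the value of any solution by $O(N^{-3/2})=o(\Lambda Q^{-2})$. Scaling the rounded rows gives an integer $d\times r$ matrix with entries of $O(\log N)$ bits.

Run the assumed algorithm on each of the $O(1)$ instances. Evaluate the supports it returns by computing $k$ largest eigenvalues of $r\times r$ matrices. The total time is $\tilde O(N^\gamma)$, and

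$$
N=O\big(n^{(1+\delta)K/D+L_0+3\kappa+4}\big).
$$

The quantity $L_0+3\kappa+4$ does not depend on $K$. Starting from a sufficiently small $\delta$ and taking $K$ large gives the theorem. ∎

### A.5 Guarantees of the Algorithms – Proof of Theorem 2

**Part (a).** Let $I_1,\dots,I_k$ be optimal supports. Let $M_j=\sum_{i\in I_j}v_iv_i^\top$, with leading unit eigenvector $c_j^\star$. The unit sphere of $\mathbb R^r$ has a $\sqrt\epsilon$-net with $O(\epsilon^{-(r-1)/2})$ points. A net point $c_j$ within $\sqrt\epsilon$ of $c_j^\star$ satisfies $\langle c_j,c_j^\star\rangle\ge1-\epsilon/2$. Since $M_j$ is positive semidefinite,

$$
c_j^\top M_jc_j\ge\lambda_{\max}(M_j)\langle c_j,c_j^\star\rangle^2\ge(1-\epsilon)\lambda_{\max}(M_j).
$$

So some $C$ with columns in the net has $F(C)\ge(1-\epsilon)\mathrm{OPT}$. By [1, Lemma 1], the matching that attains $F(C)$ is found in time $O(d(sk)^2)$, and the resulting solution has value at least $F(C)$.

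**Part (b).** We use the following result of Basu, Pollack and Roy [10]. Fix the number of variables and a bound on the degrees. On a real variety of dimension $t$, a family of $q$ polynomials realizes $O(q^t)$ sign vectors, and these can be listed with $O(q^{t+1})$ arithmetic operations. For integer input, the numbers involved have bit length polynomial in that of the coefficients.

Apply this on the variety of pairs $(C,\pi)$, where $C$ has unit columns and $\pi\in\mathbb R^k$ is arbitrary. This variety has dimension $rk$. The polynomials are the $O(d)$ differences between two surpluses of the same row. We obtain $O(d^{rk})$ sign vectors, each of which specifies the best options of every row.

For each sign vector, look for a feasible assignment that gives every row a best option. Rows fall into at most $2^{k+1}$ types according to their best options, so this is a flow problem of constant size. If an assignment exists, evaluate it as a sum of $k$ largest eigenvalues. These sums are algebraic numbers of bounded degree and can be compared exactly. The work per sign vector is $\tilde O(d)$.

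Let $C^\star$ be optimal in (2). Bipartite matching duality provides prices $\pi^\star$ for which (3) is an equality. For the sign vector of $(C^\star,\pi^\star)$, a feasible assignment to best options therefore exists. Every such assignment has value $F(C^\star)=\mathrm{OPT}$ at $C^\star$. The best candidate is thus optimal. ∎
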